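\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Sharp Minimax Rates for Infinitely Smooth Convex Zeroth-Order Optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many noisy function values are needed to minimize an analytic convex function, with or without strong convexity. Suppose that the $k$th derivative has operator norm at most $k!$, the Hessian and the minimizer are bounded, and each value carries independent Gaussian noise. For every strong-convexity constant $\mu\in[0,1]$, small target error $\eps$, and dimension $d\ge\log^4(1/\eps)$, the minimax number of queries is
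\[
 \Theta\!\left(\frac{d^2\log^2(1/\eps)}{\eps\max\{\mu,\eps\}}\right).
\]
For Gevrey classes of order $\gamma$, the logarithm has exponent $2\gamma$. Both statements follow from one theorem, with universal constants, that covers an arbitrary collection of derivative bounds. Under sufficient strong convexity, this theorem is sharp for every such collection and in every dimension. Its lower bound replaces cutoffs, which analytic classes do not contain, by convex functions of exponential type. One Gaussian integration by parts then controls all adaptive algorithms with unrestricted queries. For merely convex functions with a single finite order of smoothness, the two bounds do not match, and we leave that case open.
\end{abstract}

\noindent\textbf{AI Usage.} This paper was written by an AI system. Its proofs have not been machine-checked.

\section{Introduction}

We study the problem
\[
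 \min_{x\in\R^d}f(x)
\]
for a convex function $f$ that can be observed only through noisy values $f(z)+\xi$. The function is $\mu$-strongly convex, where $\mu=0$ is allowed, and its derivatives obey bounds that do not depend on $d$. We ask for the least number $Q(d,\eps)$ of adaptive queries that guarantees expected objective error $\eps$.

For a fixed finite smoothness order $\beta>2$ and a fixed $\mu>0$, the answer is now known. \citet{zhang} and \citet{loginov} proved that
\begin{equation}\label{eq:known}
 Q(d,\eps)=\Theta_\beta\bigl(d^2\eps^{-\beta/(\beta-1)}\bigr),
\end{equation}
matching the algorithm of \citet{akhavan24}. Many objectives that motivate this theory satisfy neither assumption. Logistic regression, the main example of \citet{bach}, has derivatives of every order and is not globally strongly convex.

Letting $\beta$ grow with the budget gives the upper bounds $d^2/(\mu\eps)$ and $d^2/\eps^2$ for such functions, up to powers of $\log(1/\eps)$ \citep{bach}. The lower bound in \eqref{eq:known} cannot follow $\beta$ to infinity, because its constant depends on $\beta$ through a cutoff function. Indeed, \citet{zhang} exclude both uniformity in $\beta$ and joint sharpness in the class parameters from their claims. It has therefore been unclear whether infinite smoothness removes the nonparametric cost of the problem.

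We show that a cost remains, and we compute it. If $\norm{D^kf}\le(k!)^\gamma$ for all $k\ge3$, then
\begin{equation}\label{eq:intro}
 Q(d,\eps)=\Theta_\gamma\!\left(\frac{d^2\log^{2\gamma}(1/\eps)}{\eps\max\{\mu,\eps\}}\right).
\end{equation}
This holds for all $\mu\in[0,1]$ when $d\ge\log^{4\gamma}(1/\eps)$, and for all $d$ when $\mu\ge\eps\log^{2\gamma}(1/\eps)$. The case $\gamma=1$ is the analytic class.

Equation \eqref{eq:intro} is an instance of Theorem~\ref{thm:main}, which allows any bounds $M_\beta$ at any set of orders. The theorem places the complexity at $d^2\Omega^2/(\eps\max\{\mu,\eps\})$, where $\Omega$ lies between two explicit frequencies of the class once $d$ is large enough. It also shows that the constants in \eqref{eq:known} can be taken independent of $\beta$. Table~\ref{tab} compares the results.

The lower bound faces two obstacles. First, existing hard families confine their signal with a compactly supported function, and no nonzero analytic function has compact support. Second, without strong convexity the minimizers of different hypotheses must be far apart. The signal then has to persist over a long distance while remaining hard to observe.

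We handle the first obstacle with functions whose restriction to every line is entire of exponential type. Bernstein's inequality bounds all their derivatives at once, with no dependence on $d$. For the second, we adopt the idea of \citet{rh} and place the signal near a hidden subspace. We construct a convex version of exponential type in which the observations are linear in the unknown signal. Given the subspace, the posterior is then exactly Gaussian. Integrating by parts in the subspace shows that the posterior variance falls substantially in only a small fraction of the directions.

The upper bound is the spherical kernel method with one band-limited kernel that serves every order. Section~\ref{sec:setup} states the results, Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:scope} describes what remains open. The upper bound is proved in Appendix~\ref{app:upper}.

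\begin{table}[t]
\centering\small
\caption{Numbers of noisy values, with unit noise and radius. Here $\ell=\log(1/\eps)$ and $\lambda=\max\{\mu,\eps\}$. Lower bounds for small $\mu$ require a large enough dimension.}\label{tab}
\medskip
\begin{tabular}{@{}lll@{}}
\toprule
Work & Bound & Smoothness / scope\\
\midrule
\citet{bach} & $O_\beta(d^2\eps^{-2-2/(\beta-1)})$ & Order $\beta$; $\mu=0$\\
\citet{loginov} & $\Omega_\beta(d^2\eps^{-2-2/\beta})$ & Fixed order $\beta$; $\mu=0$\\
\citet{zhang,loginov} & $\Theta_\beta(d^2\eps^{-\beta/(\beta-1)})$ & Fixed order $\beta$; $\mu=1$\\
\midrule
\textbf{This paper} (Corollary~\ref{cor:gevrey}) & $\Theta(d^2\ell^2/(\lambda\eps))$ & Analytic; every $\mu\ge0$\\
\textbf{This paper} (Corollary~\ref{cor:gevrey}) & $\Theta_\gamma(d^2\ell^{2\gamma}/(\lambda\eps))$ & Gevrey; every $\mu\ge0$\\
\textbf{This paper} (Corollary~\ref{cor:strong}) & $\Theta(d^2\Omega_1^2/(\mu\eps))$ & Any bounds; $\mu>\eps\Omega_0^2$\\
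\bottomrule
\end{tabular}
\end{table}

\section{Related Works}

\paragraph{Finite orders of smoothness.}
\citet{pt} found the optimal budget exponent and introduced kernel estimators for this problem. \citet{bach} combined these with the spherical estimator used by \citet{fkm}, and \citet{akhavan20,akhavan24} improved the analysis. The quadratic dimension cost is due to \citet{shamir} at order two, and to \citet{zhang} and \citet{loginov} at each fixed higher order. The last paper also tracks the class parameters in the high-accuracy strongly convex regime, with constants that depend on the order. Our first hard family is that of \citet{zhang} with a different radial profile, and we use their summed-signal argument.

\paragraph{Hidden curvature.}
\citet{rh} proved the lower bound $\min\{d^{5/2}\eps^{-2},d^2\eps^{-4}\}$ for Lipschitz convex functions by hiding the informative region near a random subspace. \citet{loginov} extended it to each fixed H\"older order. These are the closest predecessors of our second family. The new elements here are a construction that is admissible at all orders simultaneously and for every $\mu$, and the short information argument of Appendix~\ref{app:info}. For general convex functions, upper bounds with a larger power of $d$ are given by \citet{fokkema} and in \citet{cubic}.

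\paragraph{Analytic classes in statistics.}
Band-limited kernels and logarithmic corrections to the parametric rate are classical in the estimation of analytic functions \citep{glt}. Describing a minimax rate by an extremal perturbation goes back at least to \citet{dl}. Our setting adds adaptive queries, a convexity constraint, and sharp dependence on the dimension.

\section{Problem formulation and main result}\label{sec:setup}

Vectors carry the Euclidean norm, and matrices and multilinear forms carry the operator norm. We write $\norm{\cdot}_F$ for the Frobenius norm and $B(R)$ for the centered ball of radius $R$. The letters $c,C$ denote positive universal constants that may change between occurrences. For real $\beta\ge2$, put $k=\lceil\beta\rceil-1$ and
\[
 [f]_\beta:=\sup_{x\ne y}\frac{\norm{D^kf(x)-D^kf(y)}}{\norm{x-y}^{\beta-k}},
\]
with $[f]_\beta=\infty$ if $f\notin C^k$. For smooth $f$ and integer $\beta$, this equals $\sup_x\norm{D^\beta f(x)}$.

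\begin{definition}[Smoothness class]
Let $M=(M_\beta)_{\beta\ge2}$ take values in $(0,\infty]$, with $L:=M_2<\infty$ and $\inf_\beta M_\beta^{1/\beta}>0$. Let $0\le\mu\le L/2$ and $R>0$. The class $\mathcal F(M,\mu,R)$ consists of the $\mu$-strongly convex functions $f:\R^d\to\R$ that have a minimizer in $B(R)$ and satisfy $[f]_\beta\le M_\beta$ for every $\beta\ge2$.
\end{definition}

A query at $x_t\in\R^d$ returns $Y_t=f(x_t)+\sigma\xi_t$, where $\sigma>0$ and the $\xi_t$ are independent standard Gaussians. Algorithms may be randomized and adaptive. Let $Q(d,\eps)$ be the least $T$ for which some algorithm with $T$ queries outputs $\widehat x$ with $\E f(\widehat x)-\min f\le\eps$ for every $f\in\mathcal F(M,\mu,R)$.

Define the effective curvature and two frequencies by
\begin{equation}\label{eq:freq}
 \lambda:=\max\Bigl\{\mu,\frac{\eps}{R^2}\Bigr\},\qquad
 \Omega_0:=\inf_{\beta\ge2}\Bigl(\frac{M_\beta}{\eps}\Bigr)^{1/\beta},\qquad
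 \Omega_1:=\inf_{\beta\ge2}\Bigl(\frac{M_\beta}{\sqrt{\lambda\eps}}\Bigr)^{1/(\beta-1)}.
\end{equation}
Up to a constant, $\Omega_0$ is the highest frequency at which a wave of height $\eps$ obeys the derivative bounds. The frequency $\Omega_1$ plays the same role for a wave of slope $\sqrt{\lambda\eps}$.

\begin{theorem}[Arbitrary derivative bounds]\label{thm:main}
Let $d\ge1$ and $0<\eps\le LR^2/128$, and put $\overline\Omega:=\min\{\Omega_1,\sqrt{L/\eps}\}$. Then
\begin{align}
 Q(d,\eps)&\ge c\,\frac{\sigma^2d^2}{\lambda\eps}\,
 \min\Bigl\{\Omega_0^2,\ \Omega_1^2,\ \frac{\lambda\sqrt d}{\eps}\Bigr\},\label{eq:lb}\\
 Q(d,\eps)&\le C\,\frac{\sigma^2d^2\,\overline\Omega^2+dL^2(R^2+\overline\Omega^{-2})}{\lambda\eps}.\label{eq:ub}
\end{align}
\end{theorem}

Call the parameters \emph{normalized} if $\sigma=R=1$, $L=3$, $M_\beta\ge1$ for all $\beta$, $\mu\le1$, and $\eps\le1/64$. Then $\Omega_0,\Omega_1,\overline\Omega\ge1$, so the first term dominates in \eqref{eq:ub}.

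\begin{corollary}[Analytic and Gevrey classes]\label{cor:gevrey}
Take normalized parameters and $\gamma>0$. Let $M_k=(k!)^\gamma$ for integers $k\ge3$, with no constraint at noninteger orders. If $\sqrt d\,\max\{1,\mu/\eps\}\ge\log^{2\gamma}(1/\eps)$, then \eqref{eq:intro} holds, with constants depending only on $\gamma$.
\end{corollary}

\begin{proof}
Write $\ell=\log(1/\eps)$. Both $\eps$ and $\sqrt{\lambda\eps}$ lie in $[e^{-\ell},e^{-\ell/2}]$. By $k!\ge(k/e)^k$ and $e^z\ge ez$, each term of order $k\ge3$ in either infimum in \eqref{eq:freq} is at least
\[
 (k/e)^\gamma e^{\ell/(2k)}\ge(\ell/(2\gamma))^\gamma .
\]
The terms of order two are at least $e^{\ell/4}\ge(\ell/(4\gamma))^\gamma$. For $k=\lceil\ell\rceil+1$, both terms are at most $ek^\gamma$, because $k!\le k^{k-1}$. Hence $\Omega_0$ and $\Omega_1$ are both of order $\ell^\gamma$. The last entry of the minimum in \eqref{eq:lb} is at least $\ell^{2\gamma}$ by assumption.
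\end{proof}

\begin{corollary}[Every class under strong convexity]\label{cor:strong}
For normalized parameters with $\mu>\eps\Omega_0^2$, and every $d\ge1$,
\[
 Q(d,\eps)=\Theta\!\left(\frac{d^2\Omega_1^2}{\mu\eps}\right)
\]
with universal constants. In particular, if the only constraint above order two is $M_\beta=1$, then $Q(d,\eps)=\Theta(d^2(\mu\eps)^{-\beta/(\beta-1)})$ for $\mu>\eps^{1-2/\beta}$, uniformly over $\beta>2$.
\end{corollary}

\begin{proof}
Here $\lambda=\mu$. Put $\rho=\sqrt{\eps/\mu}$ and $n_\beta=M_\beta\rho^\beta/\eps$. Then $\rho\Omega_0=\inf n_\beta^{1/\beta}<1$ and $\rho\Omega_1=\inf n_\beta^{1/(\beta-1)}$. Both infima are determined by the orders with $n_\beta<1$. Thus $\Omega_1^2\le\Omega_0^2<\lambda/\eps$, and the two bounds of Theorem~\ref{thm:main} agree.
\end{proof}

\paragraph{The upper bound and the new lower bound.}
The algorithm behind \eqref{eq:ub} differs from known methods mainly in its kernel, which removes the dependence of the constants on the order. The main contribution is \eqref{eq:lb}. Its three entries recover, respectively, the convex bound of \citet{loginov}, the strongly convex bound \eqref{eq:known}, and the $d^{5/2}\eps^{-2}$ scaling of \citet{rh}. It establishes them for every collection of derivative bounds and every admissible $\mu$.

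\section{Matching lower bound}\label{sec:lower}

We rescale the problem, bound the derivatives of functions of exponential type, and then use one hard family for low frequencies and another for high frequencies.

Put $\lambda'=\max\{\mu,64\eps/R^2\}$ and $r=\sqrt{\eps/\lambda'}$. Then $\lambda'\le\min\{64\lambda,L/2\}$ and $8r\le R$. Set
\[
 m_\beta:=\frac{M_\beta r^\beta}{\eps},\qquad
 \bar\sigma:=\frac\sigma\eps,\qquad
 \bar\omega:=\frac r8\min\{\Omega_0,\Omega_1\}.
\]
Since $\sqrt{\lambda\eps}\ge\eps/(8r)$, the definitions \eqref{eq:freq} give
\begin{equation}\label{eq:room}
 m_2\ge2,\qquad m_\beta\ge\max\{\bar\omega^\beta,\bar\omega^{\beta-1}\}\quad(\beta\ge2).
\end{equation}
Call $f$ \emph{admissible} if it is $1$-strongly convex, has its minimizer in $B(8)$, and satisfies $[f]_\beta\le m_\beta$ for all $\beta$. In that case $\eps f(\cdot/r)\in\mathcal F(M,\mu,R)$. So consider any algorithm that uses $T$ queries at noise level $\bar\sigma$ and has expected error at most $1$ on all admissible functions. To prove \eqref{eq:lb}, it suffices to show
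\begin{equation}\label{eq:goal}
 T\ge c\,\bar\sigma^2d^2\min\{\bar\omega^2,\sqrt d\}.
\end{equation}

Say that $F\in C^\infty(\R^d)$ has \emph{type $\tau$} if, for all $x$ and all unit vectors $e$, the function $t\mapsto F(x+te)$ extends to an entire function of exponential type at most $\tau$. A sum has the larger of the two types, and a product has their sum. For an even function $\phi$ on $\R$ and a vector $y$, we abbreviate $\phi(\norm y)$ to $\phi(y)$.

\begin{lemma}[Dimension-free derivative bounds]\label{lem:type}
If $\phi$ is even and of type $\tau$ on $\R$, and $V$ is a matrix, then $x\mapsto\phi(Vx)$ has type $\tau\norm V$. If $F$ has type $\tau$ and $\sup\norm{D^jF}\le A$ for some $j\in\{0,2\}$, then
\[
 \sup\norm{D^kF}\le A\tau^{k-j}\quad(k\ge j),\qquad
 [F]_\beta\le2A\tau^{\beta-j}\quad(\beta\ge2).
\]
\end{lemma}

The proof is in Appendix~\ref{app:profile}. In place of a cutoff we use
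\begin{equation}\label{eq:psi}
 \psi(u):=\Bigl(\frac{\sin(u/6)}{u/6}\Bigr)^6,\qquad
 0\le\psi(u)\le\min\{1,(6/|u|)^6\}.
\end{equation}
It has type $1$ and satisfies $|u|\psi(u)\le6$.

\paragraph{Low frequencies.}
Let $\omega=\min\{1,\bar\omega\}/96$. For $s\in\{-1,+1\}^d$, define
\[
 f_s(x):=\frac34\norm x^2-\frac8{\sqrt d}\ip sx\,\psi(\omega x).
\]
The second term has type $\omega$ and is bounded by $48/\omega$. By Lemma~\ref{lem:type}, $I\preceq\nabla^2f_s\preceq2I$, and $[f_s]_\beta\le96\omega^{\beta-1}\le\bar\omega^{\beta-1}$ for $\beta>2$. The function is invariant under orthogonal maps that fix $s$, so its minimizer is $ts/\sqrt d$ for some $t$. The Hessian bounds and $\nabla f_s(0)=-8s/\sqrt d$ give $t\in[4,8]$. Thus $f_s$ is admissible by \eqref{eq:room}.

We now follow \citet{zhang}. If $s^{(i)}$ is $s$ with its $i$th sign flipped, then
\[
 \sum_{i=1}^d\bigl(f_s(x)-f_{s^{(i)}}(x)\bigr)^2
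 =\frac{256}{d}\norm x^2\psi(\omega x)^2\le\frac{9216}{d\omega^2}.
\]
Let $\overline K$ be the Kullback--Leibler divergence between the transcripts under $s$ and $s^{(i)}$, averaged over $s$ and $i$. The chain rule gives $\overline K\le4608\,T/(\bar\sigma^2d^2\omega^2)$. By Assouad's lemma and Pinsker's inequality, every estimator of $s$ makes at least $\frac d2(1-\sqrt{\overline K/2})$ sign errors on average \citep{tsybakov,zhang}. Apply this to the signs of $\widehat x$. Each error adds at least $16/d$ to the squared distance from the minimizer. If $\overline K\le1/8$, the average objective error is therefore at least $\frac12\cdot\frac{3d}8\cdot\frac{16}d=3$. Hence
\begin{equation}\label{eq:low}
 T\ge c\,\bar\sigma^2d^2\min\{1,\bar\omega^2\}.
\end{equation}

\paragraph{High frequencies.}
Now let $\omega\ge1$. Let $Z$ be a random variable with density $\nu(u)$ proportional to $\int_{-1}^1\psi(u+t)\,dt$. Fix an even smooth function $\theta_0:\R\to[0,1]$ that equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. Define three even functions by
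\begin{equation}\label{eq:profiles}
 H''=\nu,\qquad
 \Phi''(u)=\Pb(|u+Z/\omega|>1),\qquad
 \theta(u)=\E\,\theta_0(u+Z/\omega),
\end{equation}
where $H,H',\Phi,\Phi'$ vanish at $0$. Put $m=\lfloor d/2\rfloor$. For $W\in\R^{m\times d}$ and $v\in\R^d$, set
\begin{equation}\label{eq:hard}
\begin{aligned}
 q(x)&:=K_1H(\omega Wx)-\ip vx\,\psi(x)\,\psi(\omega Wx),\\
 f_{W,v}(x)&:=\theta(x)q(x)+K_2\,\omega\,\Phi(x)+K_3\norm x^2 .
\end{aligned}
\end{equation}
The vector $v$ is visible mainly where $\norm{Wx}\lesssim1/\omega$. The term in $H$ supplies the curvature needed to hide it elsewhere. The factor $\theta$ limits what distant queries reveal about $W$, and the term in $\Phi$ restores the convexity lost through $\theta$.

Let $\Pi$ be the orthogonal projection onto $\ker W$, and let
\[
 \mathcal G:=\{(W,v):\ \norm W\le2,\ \norm v\le2,\ \norm{\Pi v}\ge1/2\}.
\]

\begin{lemma}[Admissibility and optimal value]\label{lem:adm}
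There are universal constants $K_1,K_2,K_3\ge1$ and $c_*\in(0,1]$ such that, for all $\omega\ge1$ and $(W,v)\in\mathcal G$, the function $f=f_{W,v}$ has the following properties.
\begin{enumerate}
\item It has type $4\omega$, satisfies $I\preceq\nabla^2f\preceq C\omega^2I$, and has its minimizer in $B(2)$.
\item Its minimum is at most $-2c_*$.
\item For every $x\ne0$, $f(x)\ge-\frac14\ip v{x/\norm x}^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Information about the signal]\label{lem:info}
Let $d\ge2$ and $1\le\omega\le d^{1/4}$, and let all entries of $W$ and $v$ be independent $N(0,1/d)$ variables. Suppose that an algorithm makes $T\le\delta\varsigma^2d^2\omega^2$ queries to $f_{W,v}$ at noise level $\varsigma$, where $\delta\le1$. Then every vector $u$ with $\norm u\le1$ computed by the algorithm satisfies
\[
 \E\ip vu^2\le C\sqrt\delta+1/d .
\]
\end{lemma}

These lemmas are proved in Appendices~\ref{app:adm} and~\ref{app:info}. By Lemmas~\ref{lem:type} and~\ref{lem:adm}, there is a universal $C_0\ge1$ such that $[f_{W,v}/c_*]_\beta\le(C_0\omega)^\beta$ on $\mathcal G$ for all $\beta\ge2$. Under the Gaussian prior, $\E\norm W\le1+\sqrt{m/d}<1.8$, and $d\norm{\Pi v}^2$ is chi-squared with $d-m\ge d/2$ degrees of freedom. Gaussian concentration therefore gives a universal $d_0\ge2/c_*$ such that $\Pb(\mathcal G)\ge1/2$ for $d\ge d_0$.

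If $d<d_0$ or $\bar\omega<C_0$, then \eqref{eq:low} already implies \eqref{eq:goal}. Otherwise take $\omega=\min\{\bar\omega/C_0,d^{1/4}\}$. By \eqref{eq:room}, $f_{W,v}/c_*$ is admissible on $\mathcal G$. Running the algorithm on this function amounts to querying $f_{W,v}$ at noise level $\varsigma=c_*\bar\sigma$. For each $(W,v)\in\mathcal G$, the output satisfies
\[
 \E[f_{W,v}(\widehat x)\mid W,v]\le-2c_*+c_*=-c_* .
\]
Let $u=\widehat x/\norm{\widehat x}$, with $u=0$ if $\widehat x=0$. Part~3 of Lemma~\ref{lem:adm} and $f_{W,v}(0)=0$ give $\E\ip vu^2\ge4c_*\Pb(\mathcal G)\ge2c_*$. Since $1/d\le c_*/2$, this contradicts Lemma~\ref{lem:info} when $\delta$ is a small enough universal constant. Thus $T>\delta c_*^2\bar\sigma^2d^2\omega^2$, which proves \eqref{eq:goal} and hence \eqref{eq:lb}.

\section{Scope, boundaries, and interpretation}\label{sec:scope}

\paragraph{One finite order without strong convexity remains open.}
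Take normalized parameters with $\mu=0$ and the single higher-order constraint $M_\beta=1$. In high dimension, Theorem~\ref{thm:main} gives
\[
 c\,d^2\eps^{-2-2/\beta}\le Q(d,\eps)\le C\,d^2\min\{\eps^{-2-2/(\beta-1)},\eps^{-3}\}.
\]
These are the exponents of \citet{loginov}, and we have not closed the gap between them. The lower bound is governed by errors in values, through $\Omega_0$. The kernel method is governed by errors in gradients, through $\Omega_1$. Corollary~\ref{cor:gevrey} is sharp because the two frequencies are comparable for Gevrey classes.

The theorem is also sharp when only the Hessian is bounded. For normalized parameters with $\lambda\ge d^{-1/2}$, it then gives $Q(d,\eps)=\Theta(d^2/(\lambda\eps^2))$.

\paragraph{The parametric rate requires exponential type.}
It is natural to ask which derivative bounds permit error of order $1/T$. Even being entire is not enough.

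\begin{proposition}
Fix $d$, $\mu>0$, and $M$, with normalized parameters. Then $Q(d,\eps)=O(1/\eps)$ as $\eps\to0$ if and only if $\liminf_{\beta\to\infty}M_\beta^{1/\beta}<\infty$.
\end{proposition}

\begin{proof}
Let $\tau$ be the lower limit. Letting $\beta\to\infty$ in \eqref{eq:freq} gives $\Omega_1\le\tau$, so \eqref{eq:ub} proves sufficiency. Suppose that $\tau=\infty$. Every term in the two infima is at least $M_\beta^{1/\beta}$. On a bounded range of $\beta$, these terms tend to infinity uniformly as $\eps\to0$. Hence all three entries of the minimum in \eqref{eq:lb} tend to infinity.
\end{proof}

\paragraph{A dimension condition is necessary when $\mu=0$.}
In one dimension, $O(\eps^{-2})$ queries suffice for every bounded convex function on an interval \citep{carpentier}. The logarithm in \eqref{eq:intro} is therefore an effect of dimension when $\mu=0$. For fixed $\mu>0$, it is present already at $d=1$.

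\paragraph{Oracle and parameters.}
The derivative bounds are global, and the algorithm occasionally queries far from $B(R)$. The second term of \eqref{eq:ub} matters when $\sigma$ is small, and we do not claim that it is optimal. The lower bound concerns the whole analytic class, so a structured subclass such as logistic regression may be easier.

\section{Conclusion}

Analytic convex functions require $\Theta(d^2\log^2(1/\eps)/(\eps\max\{\mu,\eps\}))$ noisy values once the dimension exceeds $\log^4(1/\eps)$. Under sufficient strong convexity, a single frequency determines the complexity for any collection of derivative bounds. Both conclusions rest on hard functions of exponential type, which satisfy the constraints of all orders at once. The remaining question is whether an algorithm can attain the frequency $\Omega_0$ when it is much smaller than $\Omega_1$.

\appendix

\section{Dimension-free radial profiles}\label{app:profile}

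\begin{proof}[Proof of Lemma~\ref{lem:type}]
An even entire function can be written as $\phi(u)=\widetilde\phi(u^2)$ with $\widetilde\phi$ entire. Hence $\phi(Vx)$ is smooth. Along the line $x+te$ it equals $\widetilde\phi(P(t))$, where $P$ is a quadratic polynomial with $|P(t)|^{1/2}\le\norm{Vx}+|t|\norm V$ for complex $t$. This proves the first claim.

For the second claim we use two classical results. Bernstein's inequality states that an entire function of exponential type $\tau$ that is bounded by $A$ on $\R$ has derivative bounded by $A\tau$ on $\R$ \citep[Chapter~11]{boas}. Banach's theorem states that the operator norm of a symmetric multilinear form on a Euclidean space equals its supremum over equal unit arguments \citep{banach}.

Applying Bernstein's inequality repeatedly to the $j$th derivative of $t\mapsto F(x+te)$ gives $|D^kF(x)[e,\dots,e]|\le A\tau^{k-j}$. Banach's theorem turns this into the bound on $\norm{D^kF}$, which also covers $\beta=2$. For $\beta>2$ and $k=\lceil\beta\rceil-1$,
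\[
 \norm{D^kF(x)-D^kF(y)}\le A\tau^{k-j}\min\{2,\tau\norm{x-y}\}
 \le2A\tau^{\beta-j}\norm{x-y}^{\beta-k}.\qedhere
\]
\end{proof}

We next record the properties of the profiles. At a point of norm $u$, the eigenvalues of the Hessian of a radial function $\phi$ are among $\phi''(u)$ and $\phi'(u)/u$. The second of these is the average of $\phi''$ over $[0,u]$.

Lemma~\ref{lem:type} gives $\norm{\nabla\psi},\norm{\nabla^2\psi}\le1$. Differentiating \eqref{eq:psi} gives $|\psi'(u)|+|\psi''(u)|\le Cu^{-6}$ for $u\ge1$. The density $\nu$ is even and has type $1$. It also satisfies
\[
 c(1+|u|)^{-6}\le\nu(u)\le C(1+|u|)^{-6},
\]
because $\int_{-1}^1\sin^6((u+t)/6)\,dt$ is continuous, positive, and periodic in $u$. Thus $H\ge0$ has type $1$, $\norm{\nabla H}\le1/2$, and
\begin{equation}\label{eq:H}
 c(1+\norm y)^{-6}I\preceq\nabla^2H(y)\preceq CI,\qquad
 \norm{\nabla\psi(y)}^2+\norm{\nabla^2\psi(y)}\le C(1+\norm y)^{-6}.
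\end{equation}

The functions $\theta$ and $1-\Phi''$ are convolutions of compactly supported functions with $\omega\nu(\omega\,\cdot)$. Hence $\theta$ and $\Phi$ have type $\omega$. Also $0\le\theta\le1$ and $0\le\Phi''\le1$. The derivatives of $\theta_0$ are supported in $\{2\le|u|\le3\}$, and $\Pb(|Z|\ge t)\le C(1+t)^{-5}$. For $u\ge0$ and $\omega\ge1$, it follows that
\begin{align}
 (1+u)\bigl(\theta(u)+|\theta'(u)|+|\theta''(u)|\bigr)&\le C, \label{eq:th1}\\
 |\theta'(u)|+|\theta''(u)|&\le C/\omega &&(u\le3/2),\label{eq:th2}\\
 \theta(u)\ge c,\qquad \Phi(u)&\le Cu^2/\omega &&(u\le1/2).\label{eq:th3}
\end{align}
Finally, the symmetry of $Z$ gives $\Phi''(u)\ge1/2$ for $u\ge1$. Therefore
\begin{equation}\label{eq:Phi}
 0\preceq\nabla^2\Phi\preceq I,\qquad \nabla^2\Phi(x)\succeq I/6\quad(\norm x\ge3/2).
\end{equation}

\section{Admissibility of the hard family}\label{app:adm}

\begin{proof}[Proof of Lemma~\ref{lem:adm}]
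The function $q$ has type $1+2\omega\le3\omega$, so $f$ has type $4\omega$. Put $p(x)=\ip vx\psi(x)$. It has type $1$ and is bounded by $12$, so its gradient and Hessian are also bounded by $12$.

Fix a unit vector $e$, and write $y=\omega Wx$ and $b=\omega We$. Then
\begin{align*}
 D^2q(x)[e,e]
 &\ge K_1\,b^\top\nabla^2H(y)b
 -12\bigl(1+2\norm{\nabla\psi(y)}\norm b+\norm{\nabla^2\psi(y)}\norm b^2\bigr)\\
 &\ge K_1\,b^\top\nabla^2H(y)b-24
 -12\bigl(\norm{\nabla\psi(y)}^2+\norm{\nabla^2\psi(y)}\bigr)\norm b^2 .
\end{align*}
By \eqref{eq:H}, a large universal $K_1$ gives $\nabla^2q\succeq-24I$. With $K_1$ fixed, we have $\norm{\nabla q}\le C\omega$ and $\norm{\nabla^2q}\le C\omega^2$. Since $q(0)=0$, also $|q(x)|\le C\omega\norm x$.

Write $u=\norm x$. The product rule gives
\[
 \norm{\nabla^2(\theta q)-\theta\nabla^2q}
 \le2\norm{\nabla\theta}\norm{\nabla q}+|q|\norm{\nabla^2\theta}
 \le C\omega\bigl(|\theta'(u)|+u|\theta''(u)|\bigr).
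\]
For $u\le3/2$, this is at most $C$ by \eqref{eq:th2}. For $u\ge3/2$, it is at most $C\omega$ by \eqref{eq:th1}, and \eqref{eq:Phi} shows that $K_2\omega\nabla^2\Phi$ absorbs it for a large universal $K_2$. Hence $\nabla^2(\theta q+K_2\omega\Phi)\succeq-CI$ everywhere. A large universal $K_3$ now gives $I\preceq\nabla^2f\preceq C\omega^2I$. Since $\nabla f(0)=-\theta(0)v$, the minimizer has norm at most $2$. This proves part~1.

For part~2, take $x=t\,\Pi v/\norm{\Pi v}$ with $0\le t\le1/2$. Then $Wx=0$ and $\ip vx\ge t/2$. By \eqref{eq:th3},
\[
 f(x)\le-\theta(t)\psi(t)\,t/2+K_2\omega\Phi(t)+K_3t^2\le-ct+Ct^2 .
\]
A small universal $t$ makes this at most $-2c_*$ for a universal $c_*\in(0,1]$.

For part~3, recall that $H,\Phi\ge0$ and $\theta,\psi\in[0,1]$. Hence
\[
 f(x)\ge\norm x^2-|\ip vx|\ge-\tfrac14\ip v{x/\norm x}^2.\qedhere
\]
\end{proof}

\section{Full adaptive lower-bound proof}\label{app:info}

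We prove Lemma~\ref{lem:info}. By conditioning on its random seed, we may assume that the algorithm is deterministic. Each query $x_t$ is then a function of $Y_1,\dots,Y_{t-1}$, and the transcript $Y$ has density
\[
 \mathcal L(Y\mid W,v)=(2\pi\varsigma^2)^{-T/2}
 \exp\Bigl(-\frac1{2\varsigma^2}\sum_{t=1}^T\bigl(Y_t-f_{W,v}(x_t)\bigr)^2\Bigr).
\]
All derivatives in $W$ below are taken with $Y$ fixed, so the queries are fixed as well.

\subsection{The conditional posterior}

Put $b_t=\theta(x_t)\psi(x_t)x_t$ and $a_t=\psi(\omega Wx_t)b_t$. Then $f_{W,v}(x_t)=f_{W,0}(x_t)-\ip v{a_t}$. Define
\[
 A:=\frac1{d\varsigma^2}\sum_{t=1}^Ta_ta_t^\top,\qquad
 S:=(I+A)^{-1},\qquad P:=I-S .
\]
These matrices depend only on $(W,Y)$, and they satisfy $0\preceq P\preceq I$ and $P\preceq A$. Given $(W,Y)$, the vector $v$ is Gaussian with covariance $S/d$. Its conditional mean $\bar v$ therefore satisfies $\E\norm{\bar v}^2=1-\E\tr S/d=\E\tr P/d$. Since $u$ is a function of $Y$,
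\begin{equation}\label{eq:post}
 \E\ip vu^2=\E\ip{\bar v}u^2+\frac{\E\,u^\top Su}d\le\frac{\E\tr P+1}{d}.
\end{equation}

\subsection{Integration by parts in the hidden matrix}

If $P$ were independent of $W$, we would have $d\,\E\tr(WPW^\top)=m\,\E\tr P$. We now compute the correction caused by adaptivity.

Fix $(v,Y)$, and write $\partial_{ij}$ for the derivative in $W_{ij}$. The function $F(W)=(WP)_{ij}\,\mathcal L(Y\mid W,v)$ is smooth, and both it and its gradient grow at most polynomially. Under the prior on $W$, Gaussian integration by parts gives $d\,\E_W[W_{ij}F]=\E_W[\partial_{ij}F]$. Summing over $i,j$ and integrating over $(v,Y)$ yields
\begin{equation}\label{eq:stein}
 m\,\E\tr P=d\,\E\tr(WPW^\top)-\E\,\Gamma-\E\ip{WP}{\nabla_W\log\mathcal L},
\end{equation}
where $\Gamma:=\sum_{i,j,k}W_{ik}\,\partial_{ij}P_{kj}$. We bound the three terms on the right. These bounds also give the absolute integrability needed to exchange the integrals.

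\emph{First term.} By \eqref{eq:psi}, $\norm{Wa_t}\le\norm{Wx_t}\psi(\omega Wx_t)\le6/\omega$. Since $P\preceq A$,
\[
 d\tr(WPW^\top)\le\frac1{\varsigma^2}\sum_t\norm{Wa_t}^2
 \le\frac{36T}{\varsigma^2\omega^2}\le36\,\delta d^2 .
\]

\emph{Second term.} Write $y_t=\omega Wx_t$. We have $\partial_{ij}P=S(\partial_{ij}A)S$ and
\[
 \partial_{ij}A=\frac{2\omega}{d\varsigma^2}\sum_t\psi(y_t)\,\partial_i\psi(y_t)\,x_{t,j}\,b_tb_t^\top .
\]
Consequently,
\[
 \Gamma=\frac{2\omega}{d\varsigma^2}\sum_t\psi(y_t)\,\ip{\nabla\psi(y_t)}{WSb_t}\,\ip{x_t}{Sb_t}.
\]
Here $\norm S\le1$ and $\norm{\nabla\psi}\le1$. Also $\norm{b_t}^2\norm{x_t}\le\norm{x_t}^3\psi(x_t)^2\le216$. Since $\E\norm W\le2$,
\[
 \E|\Gamma|\le\frac{C\omega T}{d\varsigma^2}\le C\delta d\omega^3\le C\delta d^2 .
\]

\emph{Third term.} With $y=\omega Wx$, differentiating \eqref{eq:hard} gives
\[
 \nabla_Wf_{W,v}(x)=\omega\,\theta(x)\bigl[K_1\nabla H(y)-\ip vx\psi(x)\nabla\psi(y)\bigr]x^\top .
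\]
By \eqref{eq:th1}, its Frobenius norm is at most $C\omega(1+\norm v)$ for every $x\in\R^d$. This uniform bound is what allows unrestricted queries. Given $(W,v)$, the score
\[
 \nabla_W\log\mathcal L=\varsigma^{-1}\sum_t\xi_t\nabla_Wf_{W,v}(x_t)
\]
is a sum of martingale differences. Hence
\[
 \E\norm{\nabla_W\log\mathcal L}_F^2\le\frac{CT\omega^2}{\varsigma^2}\le C\delta d^2\omega^4\le C\delta d^3 .
\]
Moreover, $\E\norm{WP}_F^2\le\E\norm W_F^2=m$. By Cauchy--Schwarz, the third term is at most $C\sqrt\delta\,d^2$ in absolute value.

Inserting the three bounds into \eqref{eq:stein} and using $m\ge d/3$ gives $\E\tr P\le C\sqrt\delta\,d$. Together with \eqref{eq:post}, this proves Lemma~\ref{lem:info}.\qed

\section{Matching upper bound}\label{app:upper}

\subsection{One kernel for all orders}

Write $\widehat\phi(\zeta)=\int\phi(t)e^{-i\zeta t}\,dt$. Fix a real, even, smooth function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $K$ be the real odd Schwartz function with $\widehat K(\zeta)=-i\zeta\chi(\zeta)$, and put $w(t)=tK(t)$. Then $w$ is even, and $\widehat w=(\zeta\chi)'$ equals $1$ on $[-1,1]$.

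\begin{lemma}[Jackson-type estimate]\label{lem:jackson}
There is a universal $C_1$ with the following property. Let $\beta\ge2$ and $k=\lceil\beta\rceil-1$. Suppose that $\phi:\R\to\R$ is Lipschitz and that $\phi^{(k-1)}$ is H\"older with exponent $\beta-k$ and constant $A$. Then
\[
 \Bigl|\int w(t)\phi(t)\,dt-\phi(0)\Bigr|\le C_1^{\beta-1}A .
\]
\end{lemma}

\begin{proof}
Let $\delta_0$ be the unit mass at zero and $\varphi$ the standard Gaussian density. Define $\kappa$ by
\[
 \widehat\kappa(\zeta)=1+\frac{(1-\chi(2\zeta))\,\widehat\varphi(\zeta)}{1-\widehat\varphi(\zeta)} .
\]
Then $\kappa$ is $\delta_0$ plus a Schwartz function, so its total variation $\norm\kappa_1$ is finite. For $|\zeta|\ge1$ we have $\widehat\kappa\,(1-\widehat\varphi)=1$, while $1-\widehat w$ vanishes for $|\zeta|\le1$. Therefore
\[
 \delta_0-w=(\delta_0-w)*\kappa^{*k}*(\delta_0-\varphi)^{*k}.
\]
The function $(\delta_0-\varphi)^{*k}*\phi$ is the expectation of a $k$-fold difference of $\phi$ with independent standard Gaussian increments $z_1,\dots,z_k$. Such a difference is at most $A|z_1|\cdots|z_{k-1}|\,|z_k|^{\beta-k}$ in absolute value, and the expectation of this bound is at most $A$. Hence
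\[
 |((\delta_0-w)*\phi)(0)|\le(1+\norm w_1)\norm\kappa_1^kA .
\]
Since $k\le2(\beta-1)$ and $\beta-1\ge1$, we may take $C_1=(1+\norm w_1)\norm\kappa_1^2$.
\end{proof}

\subsection{The spherical estimator}

Let $U$ be uniform on the unit sphere and $V$ uniform on the unit ball. Independently, let $\rho$ have density $|K|/\norm K_1$. With two fresh observations, set
\begin{equation}\label{eq:est}
 \widehat g(x):=\frac{d\,\norm K_1\operatorname{sign}K(\rho)}{2h}
 \bigl(Y(x+h\rho U)-Y(x-h\rho U)\bigr)U .
\end{equation}

\begin{lemma}[Bias and second moment]\label{lem:est}
For $f\in\mathcal F(M,\mu,R)$, $x\in B(R)$, $h>0$, and every $\beta\ge2$,
\[
 \norm{\E\widehat g(x)-\nabla f(x)}\le M_\beta(C_1h)^{\beta-1},\qquad
 \E\norm{\widehat g(x)}^2\le C\Bigl(\frac{\sigma^2d^2}{h^2}+dL^2(R^2+h^2)\Bigr).
\]
\end{lemma}

\begin{proof}
For real $t$, put $\Delta_t(U)=f(x+tU)-f(x-tU)$. The divergence theorem gives $\frac d2\E[\Delta_t(U)U]=t\,\E\nabla f(x+tV)$. Thus
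\[
 \E\widehat g(x)=\E\int w(t)\,\nabla f(x+htV)\,dt .
\]
For a unit vector $e$ and fixed $V$, apply Lemma~\ref{lem:jackson} to $\phi(t)=\ip e{\nabla f(x+htV)}$ with $A=M_\beta h^{\beta-1}$. This gives the bias bound.

Since $f$ has a minimizer in $B(R)$, the odd function $\Delta_t$ is Lipschitz on the unit ball with constant $2|t|L(2R+|t|)$. For $d\ge2$, the Poincar\'e inequality on the sphere bounds the variance of a $1$-Lipschitz function by $1/(d-1)$. Hence
\[
 \E\Delta_t(U)^2\le8t^2L^2(2R+|t|)^2/d,
\]
and the same bound is immediate for $d=1$. Insert $t=h\rho$, add the noise variance $2\sigma^2$, and use $\E\rho^4<\infty$.
\end{proof}

\subsection{Weighted projected stochastic gradient descent}

The following argument is standard; we use it in the form given by \citet{zhang}. Let $F$ be differentiable and $\lambda$-strongly convex. Suppose that the gradient estimates $g_t$ have conditional bias at most $b$ and conditional second moment at most $G^2$. Starting from $x_1=0$, let $x_{t+1}$ be the projection of $x_t-\eta_tg_t$ onto $B(R)$, where $\eta_t=4/(\lambda(t+1))$.

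Fix $z\in B(R)$, and put $D_t=\E\norm{x_t-z}^2$ and $e_t=\E F(x_t)-F(z)$. Strong convexity and the inequality $2b\norm{x_t-z}\le\frac\lambda2\norm{x_t-z}^2+2b^2/\lambda$ give
\[
 D_{t+1}\le(1-\lambda\eta_t/2)D_t-2\eta_te_t+2\eta_tb^2/\lambda+\eta_t^2G^2 .
\]
Equivalently,
\[
 e_t\le\frac\lambda8\bigl((t-1)D_t-(t+1)D_{t+1}\bigr)+\frac{b^2}\lambda+\frac{2G^2}{\lambda(t+1)} .
\]
Multiply by $t$ and sum over $t\le n$. The distance terms telescope, so $\overline x=\frac2{n(n+1)}\sum_{t\le n}tx_t$ satisfies
\begin{equation}\label{eq:sgd}
 \E F(\overline x)-F(z)\le\frac{b^2}\lambda+\frac{4G^2}{\lambda(n+1)} .
\end{equation}

\subsection{Choice of parameters}

Let $z$ be a minimizer of $f$ in $B(R)$. We add the regularizer $\frac{\lambda-\mu}2\norm x^2$, whose gradient is known. On $B(R)$, its value is at most $\eps/2$ and its gradient has norm at most $LR$.

Suppose first that $\overline\Omega=\Omega_1$. Choose $\beta$ with $M_\beta\le\sqrt{\lambda\eps}\,(2\Omega_1)^{\beta-1}$, and take $h=1/(8C_1\Omega_1)$. Let $F$ be $f$ plus the regularizer, and use the estimator \eqref{eq:est}. Lemma~\ref{lem:est} gives $b\le\sqrt{\lambda\eps}/4$, so $b^2/\lambda\le\eps/16$.

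Suppose instead that $\overline\Omega=\sqrt{L/\eps}$. Following \citet{bach}, take $h=\sqrt{\eps/(8L)}$ and use the central difference $\frac d{2h}(Y(x+hU)-Y(x-hU))U$. It obeys the same second-moment bound. It is unbiased for the gradient of $f_h(x)=\E f(x+hV)$, which is $\mu$-strongly convex and satisfies $0\le f_h-f\le\eps/16$. Let $F$ be $f_h$ plus the regularizer, so that $b=0$.

In both cases we may take $G^2=C\bigl(\sigma^2d^2\overline\Omega^2+dL^2(R^2+\overline\Omega^{-2})\bigr)$, and \eqref{eq:sgd} gives
\[
 \E f(\overline x)-\min f\le\frac\eps2+\frac\eps{16}+\frac{4G^2}{\lambda(n+1)} .
\]
The choice $n=\lceil16G^2/(\lambda\eps)\rceil$ makes this at most $\eps$. The algorithm uses $2n$ values. Rounding affects only the constant, because $L^2R^2\ge\lambda\eps$. This proves \eqref{eq:ub} and completes the proof of Theorem~\ref{thm:main}.\qed

\end{document}
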